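# On the Number of Stochastic Trends Detected When Estimating the Stability Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability space of a multivariate time series can be estimated by extracting Principal Component or Partial Least Squares scores and discarding those rejected by the KPSS test. This paper determines how many stochastic trends that procedure finds when their number $q$ grows with the sample size $T$. In Gaussian cointegrated systems the answer is governed by $q_*=\frac14\sqrt{T/(c_\alpha\ell)}$, where $\ell$ is the bandwidth and $c_\alpha$ the critical value. For every well-conditioned long-run covariance, the count is exact below $q_*$ and too small above $2q_*$, and neither constant can be improved. For isotropic trends, the detected proportion follows a semicircle law. When $q\gg q_*$, the count settles at $4q_*/\pi$, whatever the true number. These results follow from an asymptotic formula for the KPSS statistics of all the trend scores at once. A critical value that decreases with the index of the score restores consistency.

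## 1. Introduction

Large economic panels mix stationary and non-stationary variation, and the two usually have to be separated before a model is fitted. In small systems this is the task of cointegration analysis (Johansen, 1991). For larger ones, Vásquez Martínez et al. (2025) study the *stability space*, formed by the directions along which the series is stationary. Following Harris (1997) and Muriel et al. (2012), they compute scores by Principal Component Analysis (PCA) or Partial Least Squares (PLS). They retain the components whose scores pass the KPSS test (Kwiatkowski et al., 1992).

The procedure can be run in any dimension, and the test is consistent against any fixed integrated series. The scores, however, are orthogonal. Only a few orthogonal series can vary slowly, so later scores must oscillate even when they are made entirely of random walks. This suggests a question: *how many trends can the procedure detect, and what does it report when there are more?*

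Earlier work covers two related situations. Onatski and Wang (2021) show that any fixed number of leading principal components of a large integrated panel approach cosines; see also Antognini and Sohl-Dickstein (2018). Liu and Wang (2023) obtain the fluctuations of a fixed number of leading eigenvalues. In another direction, Zhang et al. (2019) give sufficient conditions for consistency of a rule based on score autocorrelations, in dimension $o(T^{1/2})$. Our question requires the statistic of every score, down to the lower edge of the trend spectrum, where the cosine approximation fails. To our knowledge, no breakdown threshold has been obtained for this procedure.

The numerator of the KPSS statistic is an eigenvector overlap. Averages of such overlaps were computed by Ledoit and Péché (2011), and individual overlaps by Lin and Pan (2024) and Nykyforchyn (2026). Those results concern independent observations with a bounded population covariance. Here the relevant covariance is unbounded, the trends may be correlated, and PLS scores are only approximate eigenvectors. We use a volume argument that handles these three features together.

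Section 2 sets out the model and Section 3 the procedure. Section 4 contains the results, which Section 5 compares with a published simulation. Section 6 discusses their scope. All proofs are in the Appendix.

## 2. Stability Space with Many Trends

Let $\{X_n,\ n\ge1\}$ take values in $\mathbb R^m$. Its stability space is
$$\mathcal H^S=\{b\in\mathbb R^m:\ \{b'X_n\}\text{ is stationary}\}.$$
We work with the common-trends form of a cointegrated system. Dimensions and parameters may depend on $T$, but the constant $L$ below may not.

**Assumption 1.** The series satisfies
$$X_n=\Lambda W_n+\eta_n,\qquad W_n=\sum_{i=1}^n\epsilon_i,$$
where:

1. the $\epsilon_i$ are independent $N(0,I_q)$ vectors;
2. $\Lambda\in\mathbb R^{m\times q}$ is deterministic, and $\Omega:=\Lambda'\Lambda$ has eigenvalues in $[L^{-1},L]$;
3. $\eta$ is a centred stationary Gaussian process whose spectral density $f$ satisfies $2\pi f\preceq LI_m$, and $2\pi b'fb\ge L^{-1}$ for unit $b\in\ker\Lambda'$.

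The dependence between $\eta$ and $\epsilon$ is unrestricted. We have $\mathcal H^S=\ker\Lambda'$, of dimension $r=m-q$. The trends are called *isotropic* if $\Omega=\sigma^2I_q$.

## 3. Methodology

Let $\mathbf X$, $\mathbf X_+$ and $\mathbf W$ be the column-centred matrices with rows $X_n'$, $X_{n+1}'$ and $W_n'$, for $n=1,\dots,T$. The columns are not rescaled. Each method returns orthonormal weights $w_k\in\mathbb R^m$ and orthonormal scores $y_k\in\mathbb R^T$.

### 3.1. PCA

The weights are the eigenvectors of $T^{-1}\mathbf X'\mathbf X$, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_m$. The scores are $y_k=\mathbf Xw_k/\|\mathbf Xw_k\|$.

### 3.2. PLS

Let $Q_k$ project onto the orthogonal complement of $y_1,\dots,y_{k-1}$. The weight $w_k$ is a leading left singular vector of $\mathbf X'Q_k\mathbf X_+$, and $y_k=Q_k\mathbf Xw_k/\|Q_k\mathbf Xw_k\|$. Since $Q_k\mathbf Xw_i=0$ for $i<k$, the weights are orthogonal. If the cross-product matrix vanishes, any unit vector orthogonal to the previous weights may be used.

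### 3.3. Selection of components

For a centred series $y$, extended by zero outside $1,\dots,T$, and a deterministic integer bandwidth $\ell\ge1$, the KPSS statistic is
$$\kappa(y)=\frac{\sum_{n=1}^T\big(\sum_{i\le n}y(i)\big)^2}{T^2\,\hat s^2(y)},\qquad \hat s^2(y)=\frac1T\sum_{|h|<\ell}\Big(1-\frac{|h|}{\ell}\Big)\sum_n y(n)y(n+h).$$
A score is rejected when $\kappa(y_k)>c_\alpha$, for a fixed $c_\alpha>0$. The weights of the accepted scores span the estimate of $\mathcal H^S$.

**Definition 3.1.** The *detected number of trends* and the *critical number of trends* are
$$\hat q:=\#\{k:\kappa(y_k)>c_\alpha\},\qquad q_*:=\frac14\sqrt{\frac{T}{c_\alpha\ell}}.$$

## 4. Detection Limit

Limits are taken as $T\to\infty$, and "w.h.p." means with probability tending to one.

**Assumption 2.** We have $m\log^2T=o(\min\{q^2,T/\ell\})$. For PLS, we also require $q^2=o(T)$.

This implies $q\to\infty$ and $q\ell=o(T)$. For the customary choice $\ell\asymp T^{1/4}$, the critical range is $q\asymp T^{3/8}$. Both methods are then covered, with $m$ almost as large as $T^{3/4}$.

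**Theorem 4.1.** *Under Assumptions 1 and 2, for both PCA and PLS:*

*(a) Uniformly in $k\le q$,*
$$\kappa(y_k)=(1+o_p(1))\,\frac{\|\mathbf W'y_k\|^2}{qT\ell}.$$
*For isotropic trends, this becomes $\kappa(y_k)=(1+o_p(1))\,\hat\lambda_k/(\sigma^2q\ell)$.*

*(b) $\max_{k>q}\kappa(y_k)=O_p(m\log^2T/q^2)=o_p(1)$.*

**Remark 1.** For a slowly varying series independent of $\mathbf W$, part (a) would be a law of large numbers. The scores are fitted to $\mathbf W$, and the formula survives because of a cancellation produced by the $j^{-2}$ spectrum of a random walk. In the isotropic case it agrees with a formal evaluation of the Ledoit–Péché formula for that spectrum. The stationarity test is then asymptotically a threshold on the scree plot.

**Remark 2.** By part (b), w.h.p. no stationary score is rejected, although the level is fixed and there is no correction for multiplicity. The trend scores absorb the low frequencies on which the test relies. Shin (1994) documents the corresponding reduction of critical values in fixed dimension.

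The main result describes the count.

**Theorem 4.2.** *Under Assumptions 1 and 2, the following hold for both PCA and PLS.*

*(i) If $\limsup q/q_*<1$, then w.h.p. exactly the scores $y_1,\dots,y_q$ are rejected.*

*(ii) If $\liminf q/q_*>2$, then $\hat q<q$ w.h.p.*

*(iii) If the trends are isotropic and $q/q_*\to\theta\in[1,\infty)$, then*
$$\frac{\hat q}{q}\xrightarrow{p}\frac4\pi\int_0^{1/\theta}\sqrt{1-x^2}\,dx=\frac2\pi\left(\arcsin\frac1\theta+\frac{\sqrt{\theta^2-1}}{\theta^2}\right).$$

*(iv) For every $\theta<2$, there are a constant $L$ and a sequence of matrices $\Omega$ for which the conclusion of (i) holds whenever $\limsup q/q_*\le\theta$.*

*(v) If $q/q_*\to\infty$, then $\hat q/q_*\xrightarrow{p}4/\pi$.*

The limit in (iii) is below one for every $\theta>1$, so the constant in (i) is optimal. Part (iv) shows that the constant in (ii) is optimal.

For PCA, the saturation in (v) persists for the leading scores when $m$ and $q$ exceed $T$.

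**Proposition 4.3.** *Let Assumption 1 hold, with $T/\ell\to\infty$, $q/q_*\to\infty$ and $m=o(qT\ell)$. Uniformly in $k\le2q_*$, the PCA scores satisfy*
$$\kappa(y_k)=(1+o_p(1))\frac{T}{\pi^2k^2\ell}.$$
*In particular, the first accepted score has index $(1+o_p(1))\,4q_*/\pi$.*

The breakdown comes from comparing every score with the same critical value. The next rule removes it.

**Corollary 4.4.** *Let $\tilde q+1$ be the first index $k$ for which*
$$\kappa(y_k)\le k^{-2}\sqrt{mT/\ell}\,\log T,$$
*with $\tilde q=m$ if there is none. Under Assumptions 1 and 2, $\tilde q=q$ w.h.p. for both methods.*

For PCA, this raises the number of trends that can be counted from order $q_*$ to order $q_*^2$, up to logarithms.

## 5. Numerical Illustration

Take $c_\alpha=0.463$ and $\ell=1+\lfloor4(T/100)^{1/4}\rfloor$. The saturation level $4q_*/\pi$ is then $2.1$ for $T=100$, $5.2$ for $T=1000$ and $13.0$ for $T=10000$.

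Vásquez Martínez et al. (2025, Table 2) report Grassmann errors for $m=300$ and $T=100$. An estimate that contains $\mathcal H^S$ and discards $\hat q$ directions has error $\frac\pi2\sqrt{q-\hat q}$. Setting $\hat q=2$ gives the following comparison with their cointegrated design.

| $q$ | Reported PCA error | $\frac\pi2\sqrt{q-2}$ | Error if nothing is discarded |
|---|---|---|---|
| 50 | 10.82 | 10.88 | 11.11 |
| 100 | 15.54 | 15.55 | 15.71 |
| 150 | 19.10 | 19.11 | 19.24 |

The reported errors are consistent with about two trends being found in all three cases. The comparison is only illustrative: their design uses rescaled series and heavy-tailed innovations, and we have assumed conventional test settings. Their PLS errors are larger and lie outside the range $q^2=o(T)$ treated here.

## 6. Discussion

Screening scores at a fixed KPSS level detects a number of trends of order at most $\sqrt{T/\ell}$. Beyond that limit the estimated stability space is too large. When $q\gg q_*$, its Grassmann error is, to first order, no smaller than that of declaring every direction stationary. A small estimated number of trends in a large panel should therefore be compared with $q_*$ before it is interpreted.

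The proofs require Gaussian variables, a bounded condition number for $\Omega$, a deterministic bandwidth and integration order at most one. They do not cover standardisation by sample variances, which makes the effective $\Omega$ random. These extensions remain open.

## Appendix A. Proofs of Theoretical Results

Constants $c,C>0$ do not depend on $T$. Random $o(1)$ terms are in probability and uniform in the score index. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_k$ for the $k$-th largest singular value.

We use three known facts. In them, $Z$ is a standard Gaussian matrix and $\Gamma,\Theta$ are deterministic.

**(G1)** Let $\Xi$ be a centred Gaussian matrix with $p$ columns and $\operatorname{Cov}(\operatorname{vec}\Xi)\preceq LI$. With probability at least $1-e^{-p}$, $\|\Gamma\Xi\|\le C(\|\Gamma\|_F+\sqrt p\,\|\Gamma\|)$. This follows from Anderson's inequality, Chevet's inequality and Gaussian concentration; see Vershynin (2018) for the last two.

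**(G2)** (Jeong et al., 2022.) With probability at least $1-3e^{-u^2}$,
$$\sup_{\|y\|=1}\big|\,\|\Theta Z'\Gamma y\|-\|\Theta\|_F\|\Gamma y\|\,\big|\le C\|\Theta\|(\|\Gamma\|_F+u\|\Gamma\|).$$

**(G3)** (Gordon's inequality; see Thrampoulidis et al., 2015.) For $v,w$ ranging over compact sets and independent standard Gaussian vectors $g,h$,
$$P\big(\min_v\max_w w'Zv<t\big)\le2P\big(\min_v\max_w\{\|v\|g'w+\|w\|h'v\}\le t\big).$$

### A.1. Cosine coordinates

The vectors $\phi_j(n)=\sqrt{2/T}\cos(\pi j(n-\frac12)/T)$, $1\le j<T$, form an orthonormal basis of the centred series. Their partial sums are $\sqrt{d_j}\,\psi_j$, where
$$d_j=\frac1{4\sin^2(\pi j/2T)},\qquad\psi_j(n)=\sqrt{2/T}\sin(\pi jn/T),$$
and the $\psi_j$ are orthonormal. We identify a centred series with its coefficients in this basis. The subscripts $\le p$ and $>p$ mean that only those coordinates are kept.

Summation by parts gives $\mathbf W=\operatorname{diag}(d_j)^{1/2}Z$, with $Z$ a $(T-1)\times q$ standard Gaussian matrix. Put
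$$a_j=\frac{16q^2d_j}{T^2},\quad A=\operatorname{diag}(a_j),\quad J=(I+A)^{1/2},\quad G=q^{-1/2}A^{1/2}Z,\quad M=G'G.$$
Then $(4q/\pi j)^2\le a_j\le(2q/j)^2$, and $a_j\sim(4q/\pi j)^2$ when $j=o(T)$. Let $P_G$ project onto the columns of $G$, and let $\boldsymbol\eta$ be the centred matrix with rows $\eta_n'$. We have
$$\mathcal X:=\frac{4\sqrt q}{T}\mathbf X=G\Lambda'+E,\qquad E=\frac{4\sqrt q}{T}\boldsymbol\eta,\qquad\kappa(y)=\frac{\|A^{1/2}y\|^2}{16q^2\hat s^2(y)}.\tag{A.1}$$
By (G1), $\|E\|^2\le Cq(T+m)/T^2$ w.h.p. Under Assumption 2 this gives $\|E\|\le C\zeta$, where $\zeta:=\sqrt{q/T}$.

**Lemma A.1.** *Let $q\to\infty$, $1\le K=o(q^2)$ and $p\ge1$. Let $\Theta$ be deterministic, and put $\vartheta=\|\Theta\|_F/\sqrt q$. With absolute constants, w.h.p. and for all $y$,*
$$\big|\,\|\Theta G'y\|-\vartheta\|A^{1/2}y\|\,\big|\le C\|\Theta\|K^{-1/4}\big(\|A^{1/2}y\|+\sqrt K\|y\|\big),\tag{A.2}$$
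$$c\|Jy\|\le\|y\|+\|G'y\|\le C\|Jy\|,\tag{A.3}$$
$$\|G_{>p}\|\le C\big(\sqrt{q/p}+q/p\big).\tag{A.4}$$

**Proof.** The matrix $\Gamma=A^{1/2}(A+K)^{-1/2}$ has $\|\Gamma\|\le1$ and $\|\Gamma\|_F^2\le\pi q/\sqrt K$. Applying (G2) to $(A+K)^{1/2}y$, with $u^2=q/\sqrt K$, gives (A.2). Taking $\Theta=I$ and $K$ a large constant gives (A.3). Finally, (A.4) follows from (G1). ∎

**Lemma A.2.** *If $\|y\|=1$, $\|y_{>p}\|=o(1)$ and $p\ell=o(T)$, then $\hat s^2(y)=(1+o(1))\ell/T$.*

**Proof.** Let $\tau_h$ shift a zero-extended series by $h$, and put $\mathcal S=\sum_{h=0}^{\ell-1}\tau_h$. Then $\hat s(y)=\|\mathcal Sy\|/\sqrt{T\ell}$. The series $u=y_{\le p}$ satisfies $\max_nu(n)^2\le2p/T$ and $\sum_{n=2}^T(u(n)-u(n-1))^2\le(\pi p/T)^2$. For $h<\ell$, therefore,
$$\|\tau_hu-u\|^2\le(\pi p\ell/T)^2+4p\ell/T=o(1).$$
Hence $\|\mathcal Sy-\ell y\|=o(\ell)$. ∎

In the rest of this subsection and the next, $q\to\infty$ and $q=o(T)$. With $a(x)=(4/\pi x)^2$, dominated convergence gives, locally uniformly in $z\in\mathbb C\setminus(-\infty,0]$,
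$$\frac1q\sum_j\log(1+za_j)\to\int_0^\infty\log(1+za(x))\,dx=4\sqrt z.\tag{A.5}$$
The derivatives in $z$ converge as well.

**Lemma A.3.** *(a) The empirical law of the eigenvalues of $M^{-1/2}$ converges in probability to the law with density $\frac4\pi\sqrt{1-x^2}$ on $[0,1]$.*

*(b) $\lambda_{\min}(M)\ge1-o(1)$.*

*(c) For a deterministic unit vector $e$, $e'M^{-1}e=\frac14+o(1)$. For fixed $N$ and a deterministic orthogonal projection $\Pi$ of rank at most $2q/N$, w.h.p. $\|\Pi M^{-1}\Pi\|\le\frac14+C/\sqrt N$, with $C$ absolute.*

The limiting law of $M$ is a free $1/2$-stable law (Bercovici and Pata, 1999). We include the standard argument to fix the constants.

**Proof.** Keep only the rows $\delta q<j\le q/\delta$ of $G$. By (A.4), this changes $M$ by a matrix of rank at most $\delta q$ and one of norm $O(\delta)$. By Marchenko and Pastur (1967), the normalised trace of the resolvent of the truncated matrix at $-t<0$ converges to the positive solution $z$ of
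$$1=tz+\int_\delta^{1/\delta}\frac{za(x)}{1+za(x)}\,dx.$$
As $\delta\to0$ the equation becomes $1=tz+2\sqrt z$. Its solution is
$$z=(1+\sqrt{1+t})^{-2}=\frac4\pi\int_0^1\frac{\sqrt{1-x^2}}{x^{-2}+t}\,dx,$$
which proves (a).

For (b), write $\sqrt q\,\sigma_q(G)=\min_v\max_u u'A^{1/2}Zv$ over unit vectors, and apply (G3). In the auxiliary problem choose $u$ proportional to $u_0=A^{1/2}(I+A)^{-1}g$. The first two derivatives of (A.5) at $z=1$, with Chebyshev's inequality, give
$$g'A^{1/2}u_0\sim2q,\qquad\|A^{1/2}u_0\|^2\sim q,\qquad\|u_0\|^2\sim q.$$
The auxiliary value is thus at least $(g'A^{1/2}u_0-\|A^{1/2}u_0\|\|h\|)/\|u_0\|\sim\sqrt q$.

Parts (a) and (b) give $q^{-1}\operatorname{tr}M^{-1}\to1/4$. The law of $M$ is orthogonally invariant. Conditionally on a spectrum with $\|M^{-1}\|\le2$, concentration on the sphere gives
$$P\big(|e'M^{-1}e-q^{-1}\operatorname{tr}M^{-1}|>u\big)\le2e^{-cqu^2}.$$
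This proves the first claim in (c). A union bound over a $1/4$-net of size at most $9^{2q/N}$ proves the second. ∎

### A.2. Approximate eigenvectors

The next proposition is the main step. Its first-moment structure is inspired by Kac–Rice counts of critical points (Auffinger et al., 2013), with volumes in place of counts. Step 2 uses concentration of spectral statistics in the manner of Guionnet and Zeitouni (2000).

**Proposition A.4.** *Fix $L_1\ge1$ and $\varepsilon>0$. There is $\delta>0$ with the following property. For every deterministic sequence of symmetric matrices $B$ with eigenvalues in $[L_1^{-1},L_1]$, w.h.p. all unit vectors $v$ with $\|(M-B)v\|\le\delta$ satisfy*
$$\big|\,\|A^{1/2}Gv\|-\|Bv\|\,\big|\le\varepsilon.$$

**Proof.** W.h.p., for all $v$ and all $j\le q$,
$$c\|v\|\le\|A^{1/2}Gv\|\le C(\|v\|+\|Mv\|),\qquad\lambda_j(M)\le C(q/j)^2.\tag{A.6}$$
The lower bound holds because $a_{2q}\ge c$ and $\sigma_q(Z_{\le2q})\ge c\sqrt q$ w.h.p. The upper bounds follow from (A.3), using $\|Gv\|^2\le\|v\|\|Mv\|$ and the min–max principle. Fix $C_1\ge L_1^2$ such that, on (A.6), every unit $v$ with $\|(M-B)v\|\le1$ has $\|A^{1/2}Gv\|^2\in\mathcal I:=[C_1^{-1},C_1]$.

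*Step 1: a fixed direction.* For a deterministic unit vector $v$, put $g=Zv$ and
$$\mu=v'Mv=\frac1q\sum_ja_jg_j^2,\qquad\nu=\|A^{1/2}Gv\|^2=\frac1q\sum_ja_j^2g_j^2.$$
Since $Mv=q^{-1}Z'Ag$,
$$Mv=\mu v+\sqrt{\nu/q}\;h,\tag{A.7}$$
where $h$ is standard Gaussian in $v^\perp$ and independent of $g$.

For $t>0$ and $s>-2\sqrt t$, factor $1+sa+ta^2=(1+z_1a)(1+z_2a)$. Neither $z_i$ lies in $(-\infty,0]$, and $\sqrt{z_1}+\sqrt{z_2}=\sqrt{s+2\sqrt t}$. By (A.5),
$$\frac1q\log\mathbb E\,e^{-q(s\mu+t\nu)/2}\to-2\sqrt{s+2\sqrt t}.$$
The convergence is locally uniform, and by convexity so is that of the gradients.

Given $\mu_0,\nu_0>0$, tilt the law of $g$ by this exponential weight, with $t=\mu_0^2/\nu_0^2$ and $s=4/\mu_0^2-2\mu_0/\nu_0$. The $g_j$ remain independent and centred Gaussian, with variances $(1+sa_j+ta_j^2)^{-1}$. The mean of $(\mu,\nu)$ tends to $(\mu_0,\nu_0)$, and its variance is $O(1/q)$. Undoing the tilt gives, for each fixed small $\rho>0$ and all large $q$,
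$$P(|\mu-\mu_0|\le\rho,\ |\nu-\nu_0|\le\rho)=\exp\Big\{-q\Big[\frac2{\mu_0}+\frac{\mu_0^2}{2\nu_0}+O(\rho)\Big]\Big\},\tag{A.8}$$
uniformly for $(\mu_0,\nu_0)$ in compact subsets of $(0,\infty)^2$.

Now set $\mu_0=v'Bv$, $b_0=\|Bv\|$ and $\mathcal E_R=\{\|(M-B)v\|\le R\}$. The component of $Bv$ in $v^\perp$ has squared length $b_0^2-\mu_0^2$. Multiply (A.8), with $\rho=R$, by the conditional probability that the second term of (A.7) lies within $R$ of that component. For $\nu_0\in\mathcal I$ and small fixed $R$, this yields
$$P(\mathcal E_R,\ |\nu-\nu_0|\le R)\le D_q(R)\exp\Big\{-q\Big[\frac2{\mu_0}+\frac{b_0^2}{2\nu_0}+\frac{\log\nu_0}2-CR\Big]\Big\}.\tag{A.9}$$
Here $D_q(R)=\omega_{q-1}R^{q-1}(q/2\pi)^{(q-1)/2}$, and $\omega_d$ is the volume of the unit ball in $\mathbb R^d$. The terms in $\mu_0^2/\nu_0$ have cancelled; this is the cancellation mentioned in Remark 1.

The same expression, with $+CR$ in place of $-CR$, is a lower bound for $P(\mathcal E_R)$. To see this, use $\rho=R^2$ and a transverse ball of radius $R(1-R)$, and note that $R^4+R^2(1-R)^2\le R^2$.

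The function $\nu_0\mapsto b_0^2/\nu_0+\log\nu_0$ has its unique minimum at $b_0^2$. Call the direction $v$ *bad* if $\nu\in\mathcal I$ and $|\sqrt\nu-b_0|\ge\varepsilon/2$. Cover the bad values of $\nu$ by $O(1/R)$ intervals, apply (A.9) to each, and use the lower bound at $\nu_0=b_0^2$. We obtain $c_0>0$ and $R_0\le1$ such that, for each fixed $R\le R_0$ and all large $q$,
$$P(\mathcal E_R,\ v\text{ is bad})\le e^{-c_0q}P(\mathcal E_R),\tag{A.10}$$
uniformly in $v$ and $B$. The constant $c_0$ does not depend on $R$.

*Step 2: determinants.* For $0<x\le1$, define
$$\Delta(x)=\det\big((M-B)^2+x^2\big)^{1/2},\qquad\varphi(x)=\log\mathbb E\,\Delta(x)^{-1}.$$
We claim that, for each fixed $x$ and large $q$,
$$|\varphi(x)|\le C_2q,\qquad\text{and w.h.p.}\quad\log\Delta(x)+\varphi(x)\le q^{3/4},\tag{A.11}$$
where $C_2$ does not depend on $x$.

On (A.6), $\Delta(x)\le\prod_{j\le q}C(q/j)^2\le C^q$. Hence $\varphi(x)\ge-Cq$.

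For the upper bound, $\nu\ge cq^{-1}\sum_{j\le2q}g_j^2$ implies $\mathbb E\,\nu^{-(q-1)/2}\le C^q$. By (A.7), every fixed $v\ne0$ then satisfies $P(\|(M-B)v\|\le x)\le(Cx/\|v\|)^{q-1}$. Integrating over the unit ball,
$$\mathbb E\operatorname{vol}\{\|v\|\le1:\ \|(M-B)v\|\le x\}\le q\omega_q(Cx)^{q-1}.$$
This set contains the ellipsoid $\|(M-B)v\|^2+x^2\|v\|^2\le x^2$, of volume $\omega_qx^q/\Delta(x)$. Thus $e^{\varphi(x)}\le qC^q/x$, which proves the first claim.

For the second claim, let $\chi(u)=\frac12\log(u^2+x^2)$ and $p=\lceil q^{2/3}\rceil$. Put $M_0=G_{>p}'G_{>p}$ and $F_0=\operatorname{tr}\chi(M_0-B)$. Differentiating in $Z$,
$$\|\nabla F_0\|_F^2\le\frac{4a_p}{q}\operatorname{tr}\big[M_0\,\chi'(M_0-B)^2\big]=O(q^{2/3}).$$
The last bound uses $M_0\preceq(M_0-B)+L_1I$ and the boundedness of $(|u|+L_1)\chi'(u)^2$. Gaussian concentration gives
$$F_0=\mathbb EF_0+O_p(q^{1/3}),\qquad\log\mathbb E\,e^{-F_0}\le-\mathbb EF_0+O(q^{2/3}).$$

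The matrix $M-M_0$ is positive semidefinite of rank at most $p$. On $[-L_1,\infty)$, $\chi$ is the sum of an increasing function and a bounded decreasing one. Interlacing therefore gives $\log\Delta(x)\ge F_0-O(p)$ for every $Z$. On (A.6) it also gives $\log\Delta(x)\le F_0+O(p\log q)$. The first inequality implies $\varphi(x)\le-\mathbb EF_0+O(q^{2/3})$, and the second completes (A.11).

*Step 3: all directions.* Choose a small $\gamma>0$ with $\log[\sqrt{1+\gamma}/(1-3\gamma)]\le c_0/4$. Put $x_i=R_0\gamma^{3i/2}$ for $0\le i\le i_0:=\lceil8C_2/c_0\rceil$. By (A.11), there is a deterministic $i<i_0$, possibly depending on $T$, with
$$\varphi(x_{i+1})-\varphi(x_i)\le c_0q/4.$$
Set $R=\gamma x_i$ and $\delta=\gamma^2x_{i_0}\le\gamma R$. Only finitely many values of $R$ occur, so (A.10) and (A.11) apply.

Let $\mathcal V=\{0<\|v\|\le1:\|(M-B)v\|\le R\|v\|\}$, and let $\mathcal V_b$ consist of its points with a bad direction. Since $x_{i+1}^2=\gamma R^2$, the set $\mathcal V$ lies in the ellipsoid $\|(M-B)v\|^2+x_{i+1}^2\|v\|^2\le(1+\gamma)R^2$. By Fubini's theorem and (A.10),
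$$\mathbb E\operatorname{vol}\mathcal V_b\le e^{-c_0q}\,\omega_q(1+\gamma)^{q/2}R^q\,e^{\varphi(x_{i+1})}.\tag{A.12}$$

Suppose that (A.6) holds and a unit vector $v_0$ violates the proposition. Consider the points $v=(1-\gamma)v_0+w$ with
$$\|(M-B)w\|^2+x_i^2\|w\|^2\le(1-3\gamma)^2R^2.$$
Then $\|w\|\le\gamma$, $1-2\gamma\le\|v\|\le1$ and $\|(M-B)v\|\le(1-2\gamma)R$. Thus $v\in\mathcal V$.

Also $\|Mw\|\le(L_1+1)\gamma$. By (A.6), passing from $v_0$ to $v/\|v\|$ changes both norms in the proposition by $O(\gamma)$. If $\gamma$ was chosen small enough in terms of $\varepsilon$, all these points lie in $\mathcal V_b$. Hence
$$\operatorname{vol}\mathcal V_b\ge\omega_q(1-3\gamma)^qR^q/\Delta(x_i).$$
By (A.11), (A.12) and Markov's inequality, this has probability at most $o(1)+\exp(-c_0q/2+q^{3/4})$. ∎

### A.3. A common form for PCA and PLS

**Lemma A.5.** *Under Assumptions 1 and 2, for either method there are $s_1\ge\dots\ge s_q\ge0$ such that*
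$$\tilde{\mathcal X}:=\sum_{k\le q}s_ky_kw_k'\quad\text{satisfies}\quad\|\tilde{\mathcal X}-G\Lambda'\|=o(1).$$
*Moreover, w.h.p. $\|\mathcal X'y_k\|\le C\zeta$ for all $k>q$.*

**Proof.** For PCA, take $s_k=\sigma_k(\mathcal X)$ and use $\sigma_{q+1}(\mathcal X)\le\|E\|$.

For PLS, write $4\sqrt q\,\mathbf X_+/T=\mathcal X+F$. By (G1), $\|F\|\le C\zeta$ w.h.p. For $k\le q$, let $s_k=\|Q_k\mathcal X\|$ and $S_k=\mathcal X'Q_k\mathcal X$. Lemma A.3(b) gives $s_k\ge\sigma_q(\mathcal X)\ge c$. The weight $w_k$ is a leading eigenvector of
$$(S_k+\mathcal X'Q_kF)(S_k+\mathcal X'Q_kF)'=S_k^2+O(\zeta s_k^3).$$
Hence $\|(s_k^4-S_k^2)w_k\|\le C\zeta s_k^3$. Multiplying by $(s_k^2+S_k)^{-1}$ gives $\|(s_k^2-S_k)w_k\|\le C\zeta s_k$. It follows that $\|Q_k\mathcal Xw_k\|=s_k+O(\zeta)$ and
$$\mathcal X'y_k=\frac{S_kw_k}{\|Q_k\mathcal Xw_k\|}=s_kw_k+O(\zeta).\tag{A.13}$$
Summing the squared errors over $k$ yields $\|(I-Q_{q+1})\mathcal X-\tilde{\mathcal X}\|\le C\sqrt q\,\zeta=o(1)$.

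It remains to show that $\|Q_{q+1}\mathcal X\|\le C\zeta$. Let $P_S$ project onto $\mathcal H^S$, and put $V=[w_1,\dots,w_q]$. Since $\mathcal XP_S=EP_S$, (A.13) gives $\|P_SV\|\le C\sqrt q\,\zeta=o(1)$. By a dimension count, every unit vector can then be written as $Va+b$, with $b\in\mathcal H^S$ and $\|b\|\le3$. Finally, $Q_{q+1}\mathcal XV=0$ and $\|\mathcal Xb\|\le C\zeta$. ∎

Lemmas A.5 and A.3(b), with Weyl's inequality, give the following uniformly in $k\le q$:
$$s_k=\sigma_k(G\Omega^{1/2})+o(1)=\|\Omega^{1/2}G'y_k\|+o(1),\tag{A.14}$$
$$\|(I-P_G)y_k\|=o(1),\qquad\|G'y_k\|\ge1-o(1).\tag{A.15}$$
For (A.15), use $s_ky_k=G\Lambda'w_k+o(1)$ and $s_k\ge c$.

### A.4. Proofs of the results in Section 4

**Proof of Theorem 4.1(a).** Take $p=\sqrt{qT/\ell}$. By (A.4), (A.15) and Lemma A.3(b), $\|(y_k)_{>p}\|=o(1)$. Lemma A.2 and (A.1) give
$$\kappa(y_k)=(1+o(1))\,c_\alpha(q_*/q)^2\,\|A^{1/2}y_k\|^2.\tag{A.16}$$
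Since $G=4\sqrt q\,\mathbf W/T$, it suffices to prove
$$\|A^{1/2}y_k\|=(1+o(1))\|G'y_k\|.\tag{A.17}$$

Fix $\varepsilon>0$. By (A.2) and (A.14), the relative error in (A.17) is at most $\varepsilon$ whenever $s_k$ exceeds a large constant. Consider the remaining scores, and write $y=y_k$, $\lambda=s_k^2$ and $H=G\Omega G'$. The values $\lambda$ lie in a fixed compact subset of $(0,\infty)$.

By (A.3), the norms $\|Jy\|$, $\|J^{-1}G\|$ and $\|J(I+H)^{-1}J\|$ are bounded. Lemma A.5 then gives $\|J^{-1}(\tilde{\mathcal X}\tilde{\mathcal X}'-H)J^{-1}\|=o(1)$, and hence
$$\|J^{-1}(H-\lambda)y\|=o(1).\tag{A.18}$$
Define $y^\circ=(1+\lambda)(I+H)^{-1}y$ and $v=\lambda^{-1}\Omega G'y^\circ$. Direct calculation shows that
$$y-y^\circ=(I+H)^{-1}(H-\lambda)y,\qquad Gv-y^\circ=\frac{1+\lambda}{\lambda}(y-y^\circ),$$
$$(M-\lambda\Omega^{-1})v=G'(Gv-y^\circ).$$
By (A.18), $\|J(y-Gv)\|=o(1)$ and $\|(M-\lambda\Omega^{-1})v\|=o(1)$. In particular,
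$$A^{1/2}Gv=A^{1/2}y+o(1),\qquad Mv=G'y+o(1).$$
By (A.15) and Lemma A.3(b), $\|v\|$ is bounded away from zero and is at most $2\|Mv\|$.

Apply Proposition A.4 to $B=\lambda'\Omega^{-1}$, for $\lambda'$ in a sufficiently fine finite grid. This gives $|\,\|A^{1/2}Gv\|-\|Mv\|\,|\le2\varepsilon\|v\|$ for all these scores simultaneously. As $\varepsilon$ is arbitrary, (A.17) follows. The isotropic formula follows from (A.14) and $\sigma_k(\mathcal X)=\sigma\,\sigma_k(G)+o(1)$. ∎

**Proof of Theorem 4.1(b).** Put $\Upsilon=\sqrt m\log T$. Rescale a score with $k>q$ as $y=\mathbf Xb$ with $\|b\|=1$. Thus
$$y=G\xi+\boldsymbol\eta b,\qquad\xi=\frac{T}{4\sqrt q}\Lambda'b.$$
Lemma A.5 and (A.1) give $\|G'y\|\le C\zeta\|y\|$, so $\|P_Gy\|\le C\zeta\|y\|$. Also $\|(I-P_G)y\|\le\|\boldsymbol\eta\|\le C\sqrt T$. Hence $\|y\|\le C\sqrt T$ and $\|G'y\|\le C\sqrt q$.

Since $\sum_{j>q}a_j\le4q$ and $\sum_{j>q}\sqrt{a_j}\le2q\log T$, (G1) gives
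$$\|\boldsymbol\eta_{\le q}\|+\|A^{1/2}\boldsymbol\eta_{>q}\|\le C\sqrt m,$$
$$\|G'\boldsymbol\eta_{>q}\|\le q^{-1/2}\|A^{1/4}Z_{>q}\|\,\|A^{1/4}\boldsymbol\eta_{>q}\|\le C\Upsilon.$$
No independence between $Z$ and $\boldsymbol\eta$ is used here.

The vector $u=y-\boldsymbol\eta_{>q}b=G\xi+\boldsymbol\eta_{\le q}b$ satisfies $\|G'u\|\le C\Upsilon$ and $\|(I-P_G)u\|\le C\sqrt m$. Thus $\|u\|\le C\Upsilon$, and (A.3) gives $\|Ju\|\le C\Upsilon$. It follows that
$$\|A^{1/2}y\|\le C\Upsilon,\qquad\|G\xi\|\le C\Upsilon,\qquad\|\Lambda'b\|=o(1).\tag{A.19}$$

We now bound the denominator. On centred series, the operator $\mathcal S$ of Lemma A.2 has $\|\mathcal S\|\le\ell$ and $T\ell-\ell^2\le\|\mathcal S\|_F^2\le T\ell$. By (G1) and $m\ell=o(T)$, the map $b\mapsto\hat s(\boldsymbol\eta b)$ is $C$-Lipschitz w.h.p.

For a fixed unit $b\in\mathcal H^S$, the lower spectral bound and Gaussian concentration give $P(\hat s(\boldsymbol\eta b)\le c)\le e^{-cT/\ell}$. A net of size $C^m$ extends the lower bound, with a smaller constant, to all unit $b\in\mathcal H^S$. By the last bound in (A.19), it also applies to our $b$. Therefore
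$$\hat s(y)\ge\hat s(\boldsymbol\eta b)-\sqrt{\ell/T}\,\|G\xi\|\ge c-o(1).$$
Now (A.1) and (A.19) give $\kappa(y)\le C\Upsilon^2/q^2$. The same argument excludes $\mathbf Xb=0$, so all $m$ scores are defined w.h.p. ∎

**Proof of Theorem 4.2.** By Theorem 4.1(b), w.h.p. every score with $k>q$ is accepted. By (A.16) and (A.17), a score with $k\le q$ is rejected exactly when
$$(1+o(1))\,\|G'y_k\|>q/q_*.\tag{A.20}$$

*(i)* This follows from (A.15).

*(ii)* Let $e$ be a unit eigenvector for the smallest eigenvalue $\omega$ of $\Omega$. Then
$$\sigma_q(G\Omega^{1/2})^{-2}=\|\Omega^{-1/2}M^{-1}\Omega^{-1/2}\|\ge e'M^{-1}e/\omega.$$
By (A.14) and Lemma A.3(c),
$$\|G'y_q\|\le\omega^{-1/2}\|\Omega^{1/2}G'y_q\|\le(e'M^{-1}e)^{-1/2}+o(1)=2+o(1).$$
Hence $y_q$ is accepted.

*(iii)* Here (A.14) gives $\|G'y_k\|=\lambda_k(M)^{1/2}+o(1)$. Apply Lemma A.3(a) to (A.20).

*(iv)* Split the trends into $N$ blocks whose sizes differ by at most one. Let $\Omega$ equal $\tau^{-2i}I$ on block $i$, where $N$ and $\tau\ge5$ are constants to be chosen. Consider a score $y=y_k$, $k\le q$, with $\|G'y\|\le2$, and put $\lambda=s_k^2$. By (A.14) and (A.15), there is $i\in\{1,\dots,N\}$ with
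$$\tau^{-2i-1}\le\lambda\le\tau^{-2i+1}.$$
By (A.14), the coordinates of $G'y$ in the blocks before $i$ have squared norm at most $2/\tau$.

Let $G_{[i]}$ consist of the first $i$ column blocks of $G$, and let $Q$ project onto the complement of its range. Apply (A.2) with $\Theta$ the projection onto the first block and $K$ large in terms of $N$. This gives $\|JQ\|\le C_N$, and so $\|QG\|\le C_N$, with $C_N$ independent of $\tau$. Since $Q$ annihilates the first $i$ blocks, (A.18) gives
$$\lambda\|Qy\|\le\|QHy\|+o(1)\le C_N\tau^{-2i-2}+o(1).$$
Thus $\|Qy\|\le C_N/\tau$ w.h.p.

Next, $\|(I-Q)y\|=\|(G_{[i]}'G_{[i]})^{-1/2}G_{[i]}'y\|$. The matrix $(G_{[i]}'G_{[i]})^{-1}$ is dominated by the corresponding principal submatrix of $M^{-1}$. Split $G_{[i]}'y$ into block $i$ and the earlier blocks. Lemma A.3(b,c) then yields
$$1-\frac{C_N}{\tau}\le\Big(\frac14+\frac C{\sqrt N}\Big)^{1/2}\|G'y\|+\frac C{\sqrt\tau}.$$
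Choose $N$ large, and then $\tau$ large. W.h.p. every trend score now has $\|G'y_k\|\ge(\theta+2)/2$, and (A.20) concludes the proof.

*(v)* Put $K=(q/q_*)^2$, so that $K\to\infty$ and $K=o(q^2)$. Apply (A.2) with $\Theta=\Omega^{1/2}$, once through the min–max principle and once at $y_k$. With (A.14), this gives
$$s_k=\vartheta\sqrt{a_k}+o(\sqrt{a_k}+\sqrt K)=\vartheta\|A^{1/2}y_k\|+o(\|A^{1/2}y_k\|+\sqrt K).\tag{A.21}$$
Here $\vartheta\ge L^{-1/2}$, and $\sqrt{a_k}\sim4q/(\pi k)$ uniformly in $k\le q$. By (A.16), rejection occurs when $(1+o(1))\|A^{1/2}y_k\|>\sqrt K$. For every $\varepsilon>0$, therefore, w.h.p. all $k<(1-\varepsilon)4q_*/\pi$ are rejected and all $k>(1+\varepsilon)4q_*/\pi$ are accepted. ∎

**Proof of Proposition 4.3.** Keep $K=(q/q_*)^2$ and take $s_k=\sigma_k(\mathcal X)$. Lemma A.1 does not restrict $q/T$, and
$$\|E\|^2/K\le C(T+m)/(qT\ell)\to0.$$
Thus (A.14) holds with errors $o(\sqrt K)$, which is enough for (A.21). For $k\le2q_*$ we obtain $s_k\ge c\sqrt K$ and $\|A^{1/2}y_k\|\sim4q/(\pi k)$.

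With $p=q_*^{3/2}$ we have $p\ell=o(T)$, and (A.4) gives
$$\|(y_k)_{>p}\|\le\frac{C\|G_{>p}\|+\|E\|}{s_k}=o(1).$$
Lemma A.2 and (A.1) give the stated formula, whose leading term equals $c_\alpha$ at $k=4q_*/\pi$. ∎

**Proof of Corollary 4.4.** By (A.3) and Lemma A.3(b), $\sigma_k(G)^2\ge ca_k$ for all $k\le q$. Hence (A.14), (A.16) and (A.17) give $k^2\kappa(y_k)\ge cT/\ell$ for these $k$. If $q<m$, Theorem 4.1(b) gives $(q+1)^2\kappa(y_{q+1})=O_p(m\log^2T)$. The threshold $\sqrt{mT/\ell}\,\log T$ is the geometric mean of $T/\ell$ and $m\log^2T$, whose ratio diverges by Assumption 2. ∎
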